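# A Short Proof for Double Selection in the Factor Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Giglio, and Xiu show that the double-selection estimator of a factor's risk price is asymptotically normal. We give a short proof of their theorem, under the same assumptions and the same rate condition. The fitted pricing errors are small, and they are exactly orthogonal to a close approximation of a nonrandom portfolio. By the Cauchy–Schwarz inequality, the fitted model therefore prices that portfolio up to a second-order error. Writing out this one equation gives the theorem. The proof uses no closed form for the estimator, no projection matrix, and no inverse of a random matrix. We also show how to avoid a concentration bound that the original proof uses but does not derive.

Key words: Factors, Risk Price, Post-Selection Inference, Pricing Errors, LASSO.

## 1 Introduction

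A newly proposed asset pricing factor has to be judged against the many factors already known. Feng, Giglio, and Xiu (2017, 2020) do this by choosing controls with two rounds of LASSO and then running a cross-sectional regression. Their main result, Theorem 1, states that the estimated risk price is asymptotically normal even when the selected model is wrong. We refer to the April 2017 version as FGX.

This paper gives a simpler proof of that theorem. FGX start from the partitioned-regression formula and control its terms through six lemmas. We start from the regression residual. The model prices every asset exactly, so the cross-sectional regression is asymptotically noiseless and its residual is itself small. A single application of Cauchy–Schwarz then disposes of all products of estimation errors. What remains is a linear equation for the estimator with a nonrandom coefficient matrix.

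The argument has three steps and two elementary lemmas, and it uses no result of FGX. One qualification concerns the bound

$$\max_{i,j}\big|\widehat{\mathrm{Cov}}(r_{it},v_{jt})-\mathrm{Cov}(r_{it},v_{jt})\big|=O_p\big(\sqrt{\log(n\vee p\vee T)/T}\big)\tag{R}$$

for covariances between returns and factors. FGX use (R) repeatedly, for example in their (A.23) and (A.32), and attribute it to their Assumption A.4. That assumption mentions returns in its opening sentence but omits them from its formulas. If (R) is granted, as in their proof, ours ends with Appendix A.4. Appendix A.5 gives a supplement that removes (R), so the theorem is proved under either reading. The supplement also shows that their high-level assumption on LASSO is redundant.

Our argument draws on several strands of earlier work. Double selection is due to Belloni, Chernozhukov, and Hansen (2014), and Chernozhukov, Hansen, and Spindler (2015) explain the orthogonality principle behind it. The closest antecedent of our first step is Belloni, Chernozhukov, and Wei (2016), who use the first-order conditions of a double-selection estimator to view it as an instrumental-variable estimator. What we add is the use of the smallness of the residual, which is special to the pricing regression. Our sparse-eigenvalue and LASSO calculations are standard; see Bickel, Ritov, and Tsybakov (2009). Borri, Chetverikov, Liu, and Tsyvinski (2026) obtain a counterpart of the theorem for forward selection. Our comparison of proofs is with FGX; we have not examined the online appendices of the 2020 version or of Borri et al.

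Section 2 describes the model, the idea of the proof, and the theorem. Section 3 concludes. The assumptions and all proofs are in the appendix.

## 2 Methodology

### 2.1 Model Setup

The mean-zero factors $v_t=(g_t^\intercal:h_t^\intercal)^\intercal$ consist of $d$ factors under test and $p$ controls, with $d$ fixed. The stochastic discount factor is $m_t=\gamma_0^{-1}(1-\lambda^\intercal v_t)$, where $\lambda=(\lambda_g^\intercal:\lambda_h^\intercal)^\intercal$. For a process $a_t$, write $C_a=\mathrm{Cov}(r_t,a_t)$ and $\Sigma_a=\mathrm{Var}(a_t)$. The $n$ returns satisfy

$$\mathrm E(r_t)=\iota_n\gamma_0+C_g\lambda_g+C_h\lambda_h,\qquad r_t=\mathrm E(r_t)+\beta_gg_t+\beta_hh_t+u_t,\tag{1}$$

where $\iota_n$ is a vector of ones, $\mathrm E(u_t)=0$, and $\mathrm{Cov}(u_t,v_t)=0$. The tested factors are related to the controls in the time series and in the cross section by

$$g_t=\eta h_t+z_t,\quad \mathrm{Cov}(z_t,h_t)=0,\qquad C_g=\iota_n\xi^\intercal+C_h\chi^\intercal+C_e.\tag{2}$$

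Here $C_e$ is the $n\times d$ matrix of cross-sectional residuals. Population quantities are nonrandom and may depend on the sample size $T$.

Let $\bar a$ be the sample mean of $a_t$, and let $\widehat C_a$ be the sample version of $C_a$, with divisor $T$. We absorb the intercepts by setting

$$X=(\iota_n:C_h),\quad \widehat X=(\iota_n:\widehat C_h),\quad \theta=(\gamma_0:\lambda_h^\intercal)^\intercal,\quad \Gamma=(\xi:\chi)^\intercal .$$

### 2.2 Challenges with the Regularized Two-Pass Estimator

The estimator first solves $d+1$ LASSO problems,

$$\min_{b=(b_0,\dots,b_p)^\intercal}\Big\{n^{-1}\|y_j-\widehat Xb\|^2+\tau_jn^{-1}\sum_{k=1}^p|b_k|\Big\},\qquad j=0,\dots,d,\tag{3}$$

where $y_0=\bar r$ and $y_1,\dots,y_d$ are the columns of $\widehat C_g$. Let $\widehat I$ be the set of controls selected in at least one of them. Call a coefficient vector *admissible* if it vanishes outside the intercept and $\widehat I$. The estimator $(\widehat\lambda_g,\widehat\theta)$ minimizes the length of

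$$\widehat\alpha=\bar r-\widehat C_g\widehat\lambda_g-\widehat X\widehat\theta\tag{4}$$

over all $\widehat\lambda_g$ and all admissible $\widehat\theta$. Our argument applies to any minimizer.

The closed form for $\widehat\lambda_g$ contains a random projection, and the regressors on both sides of it are estimated. Expanding it produces many cross terms. In FGX, the numerator has four remainders, which are split further, and the denominator has nine terms.

### 2.3 A Pricing-Error Approach

Regard the columns of $n^{-1}C_e$ as weights of $d$ portfolios. These portfolios are exposed to $z_t$, and they have almost no exposure to $h_t$ or $u_t$.

Let $\delta$ be the size of the estimation errors. The second selection places $C_e$ within $\delta$ of the span of the regressors in (4). The two selections together place $\bar r$ within $\delta$ of that span. Thus $\widehat\alpha$ has size $\delta$ and is orthogonal to a $\delta$-approximation of $C_e$. The portfolios' pricing errors $n^{-1}C_e^\intercal\widehat\alpha$ are therefore of order $\delta^2$, which is negligible relative to $T^{-1/2}$. These $d$ pricing equations determine $\widehat\lambda_g$.

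### 2.4 Statistical Inference

Set

$$L=\log(n\vee p\vee T),\qquad \rho=\sqrt{(n^{-1}+T^{-1})L},\qquad \delta=s\rho,$$

where $s\ge1$ is the sparsity index of Assumption A.1.

We make explicit two conventions that FGX use within their proof. First, $\gamma_0$, $\lambda_g$, and $\Sigma_z^{-1}$ are bounded (see their Lemmas 5, 1, and 3, respectively). Second, the penalties meet the lower bounds in Assumption A.2 and satisfy $\max_j\tau_j=O_p(n\rho)$ (see their (A.26) and the choice of $\tau_0$ that follows it). Some upper bound is needed, since very large penalties select nothing.

**Theorem 1.** *Suppose Assumptions A.1–A.6 hold and $s^2T^{1/2}(n^{-1}+T^{-1})L=o(1)$. Then*

$$\widehat\lambda_g-\lambda_g=\Sigma_z^{-1}\Big(\bar z-\widehat{\mathrm{Cov}}(z_t,v_t)\lambda+\Sigma_z\lambda_g\Big)+O_p(\delta^2),\tag{5}$$

*and $T^{1/2}(\widehat\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N_d(0,\Pi)$, where*

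$$\Pi=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{t'=1}^T\mathrm E\Big((1-\lambda^\intercal v_t)(1-\lambda^\intercal v_{t'})\Sigma_z^{-1}z_tz_{t'}^\intercal\Sigma_z^{-1}\Big).$$

We have written $\Pi$ as FGX do. The variable $(1-\lambda^\intercal v_t)z_t$ has mean $-\Sigma_z\lambda_g$. For fixed $\lambda_g\ne0$, the second moments here and in Assumption A.6 must therefore be read as covariances for the limits to be finite. The proof is the same under either reading.

## 3 Conclusion

The limit theory of double selection in the pricing regression comes down to one fact: the fitted model prices the portfolios $n^{-1}C_e$ up to a second-order error. The selection procedure matters only through the size of the selected set and the two approximations in Lemma 2.

## Appendix A Technical Details

### A.1 Notation

We write $x\lesssim y$ for $x=O(y)$ and $x\lesssim_p y$ for $x=O_p(1)\,y$. The norms $\|A\|$, $\|A\|_{\mathrm{MAX}}$, $\|A\|_1$, and $\|A\|_\infty$ are the operator norm, the largest absolute entry, the largest absolute column sum, and the largest absolute row sum. The number of nonzero entries of $b$ is $\|b\|_0$. A possibly random vector is *sparse* if $\|b\|_0\lesssim_p s$.

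For matrices with $n$ rows, put

$$\langle A_1,A_2\rangle=n^{-1}A_1^\intercal A_2,\qquad \|A\|_n=n^{-1/2}\|A\|.$$

Then $\|\langle A_1,A_2\rangle\|\le\|A_1\|_n\|A_2\|_n$, and $\|A\|_n\le k^{1/2}\|A\|_{\mathrm{MAX}}$ if $A$ has $k$ columns. In equations between such matrices, $O_p(\cdot)$ refers to $\|\cdot\|_n$.

The rate condition says that $T^{1/2}\delta^2\to0$. Since $\rho\ge T^{-1/2}$, it implies $s\delta=\delta^2/\rho\to0$.

We record sampling errors with two maps, both linear in $a$:

$$D(a,w)=\widehat{\mathrm{Cov}}(a_t,w_t)-\mathrm{Cov}(a_t,w_t),\qquad S(a)=\bar a-\mathrm E(a_t)-D(a,v)\lambda .$$

Note that $D(a,v)\lambda=-\gamma_0D(a,m)$, and that $S(z)$ is the expression in parentheses in (5). With $B=\beta_g\eta+\beta_h$, equations (1) and (2) give

$$r_t=\mathrm E(r_t)+\beta_gz_t+Bh_t+u_t,\qquad C_z=\beta_g\Sigma_z,\qquad C_h=B\Sigma_h,\tag{A.1}$$

$$\bar r=\widehat C_g\lambda_g+\widehat X\theta+S(r).\tag{A.2}$$

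### A.2 Technical Assumptions

These are the assumptions of FGX, with their numbering. We omit the clauses we do not use.

**Assumption A.1 (Sparsity).** The vector $\lambda_h$ and each row of $\chi$ and $\eta$ have at most $s$ nonzero entries.

**Assumption A.2 (Post-LASSO).** (i) $|\widehat I|\lesssim_p s$. (ii) Let $\widetilde\theta$ and the columns of $\widetilde\Gamma$ be the least-squares refits of $y_0$ and $y_1,\dots,y_d$ on their selected controls and an intercept. Suppose $\tau_j\ge2c_j\|\widehat X^\intercal C_e\omega_j\|_{\mathrm{MAX}}$ for constants $c_j>1$, where $\omega_0=\lambda_g$ and $\omega_1,\dots,\omega_d$ are the coordinate vectors of $\mathbb R^d$. Then

$$\|\widehat X(\widetilde\theta-\theta-\Gamma\lambda_g)\|_n+\|\widehat X(\widetilde\Gamma-\Gamma)\|_n\lesssim_p s\sqrt{L/T}+s^{1/2}n^{-1}\max_j\tau_j .$$

**Assumption A.3 (Sparse Eigenvalues).** There are $K_1>0$ and $l_n\to\infty$ such that, with probability approaching one, $\|\widehat Xb\|_n^2\ge K_1\|b\|^2$ for all $b$ with $\|b\|_0\le l_ns$.

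**Assumption A.4 (Large Deviations).** $\|\bar a\|_{\mathrm{MAX}}\lesssim_p\sqrt{L/T}$ for $a\in\{v,z,u\}$, and $\|D(a,w)\|_{\mathrm{MAX}}\lesssim_p\sqrt{L/T}$ for $a,w\in\{m,v,z,u\}$.

**Assumption A.5 (Moments).** The entries of $C_e,C_m,C_v,C_z$, and $\Sigma_v$ are uniformly bounded. The smallest eigenvalue of $\langle C_e,C_e\rangle$ is bounded away from zero. Moreover,

$$\|\beta_h\|_\infty\lesssim s,\qquad \|\langle C_e,X\rangle\|_{\mathrm{MAX}}\lesssim n^{-1/2},\qquad \|\langle C_e,B\rangle\|_\infty\lesssim sn^{-1/2},$$

$$\|\langle C_e,\bar u\rangle\|_{\mathrm{MAX}}+\|\langle C_e,D(u,v)\rangle\|_{\mathrm{MAX}}\lesssim_p(nT)^{-1/2}.$$

**Assumption A.6 (CLT).** The pair $T^{1/2}(\bar z,\,D(z,v)\lambda)$ converges in law to a centered normal vector. Its covariance blocks $\Pi_{11},\Pi_{12},\Pi_{22}$ are the limits of $T^{-1}\sum_{t,t'}\mathrm E(\cdot)$ applied to $z_tz_{t'}^\intercal$, $(\lambda^\intercal v_{t'})z_{t'}z_t^\intercal$, and $(\lambda^\intercal v_t)(\lambda^\intercal v_{t'})z_tz_{t'}^\intercal$, respectively.

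### A.3 Proof of Main Theorem

*Proof of Theorem 1.* We use Lemmas 1 and 2, which are proved below. Write $\Delta=\widehat\lambda_g-\lambda_g$ and $Q=\langle C_e,C_z\rangle$.

*Step 1: the fitted model prices $C_e$.* Lemma 2 provides admissible coefficients with

$$W:=\widehat C_g-\widehat X\widetilde\Gamma=C_e+O_p(\delta),\qquad \bar r=W\lambda_g+\widehat X\widetilde\theta+O_p(\delta).$$

The columns of $W$ and the vector $\widehat X\widetilde\theta$ lie in the span of the regressors in (4). Least squares therefore gives $\langle W,\widehat\alpha\rangle=0$ and $\|\widehat\alpha\|_n\lesssim_p\delta$. Hence

$$\|\langle C_e,\widehat\alpha\rangle\|=\|\langle C_e-W,\widehat\alpha\rangle\|\lesssim_p\delta^2.\tag{A.3}$$

*Step 2: the controls drop out.* Substitute (A.2) into (4) and use $\widehat C_g=\widehat C_z+\widehat C_h\eta^\intercal$. This gives

$$\widehat C_z\Delta+\widehat Xb=S(r)-\widehat\alpha,\qquad b=\widehat\theta-\theta+(0:\eta)^\intercal\Delta.\tag{A.4}$$

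The vector $b$ is sparse by Assumptions A.1 and A.2(i). By Lemma 1(a), $\widehat C_z=C_z+O_p(\delta)$ and $S(r)=O_p(\delta)$. Taking norms in (A.4) thus gives $\|\widehat Xb\|_n\lesssim_p\delta+\|\Delta\|$. By Lemma 1(b) and (c),

$$\|\langle C_e,\widehat Xb\rangle\|\lesssim_p\rho\|b\|_1\lesssim_p\delta(\delta+\|\Delta\|).$$

Now apply $\langle C_e,\cdot\rangle$ to (A.4) and use (A.3):

$$Q\Delta=\langle C_e,S(r)\rangle+O_p(\delta^2+\delta\|\Delta\|).\tag{A.5}$$

*Step 3: solve for $\Delta$.* By (A.1) and linearity,

$$\langle C_e,S(r)\rangle=Q\Sigma_z^{-1}S(z)+\langle C_e,B\rangle S(h)+\langle C_e,S(u)\rangle.$$

By Assumption A.5 and Lemma 1, the last two terms are $O_p(sn^{-1/2}\rho)$ and $O_p\big((nT)^{-1/2}(1+\|\lambda\|_1)\big)$. Both are $O_p(\delta^2)$.

Since $C_z=C_e+X\Gamma-C_h\eta^\intercal$, the same two sources give $Q=\langle C_e,C_e\rangle+O(\sqrt{s/n})$. Hence $\|Q^{-1}\|\lesssim1$, and (A.5) becomes

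$$\Delta=\Sigma_z^{-1}S(z)+O_p(\delta^2+\delta\|\Delta\|).$$

As $S(z)=O_p(\delta)$ and $\delta\to0$, this gives $\|\Delta\|\lesssim_p\delta$, and then (5).

Finally, $T^{1/2}\delta^2\to0$, and Assumption A.6 gives

$$T^{1/2}S(z)\xrightarrow{\mathcal L}\mathcal N_d(0,\ \Pi_{11}-\Pi_{12}-\Pi_{12}^\intercal+\Pi_{22}).$$

Slutsky's theorem yields the limit $\mathcal N_d(0,\Pi)$. If $\Sigma_z$ varies with $T$, apply it along subsequences on which the bounded matrix $\Sigma_z^{-1}$ converges. □

### A.4 Proof of Lemmas

**Lemma 1.** *Under Assumptions A.1 and A.3–A.5 and the rate condition:*

*(a) the entries of $S(v),S(z),S(u)$ are uniformly $O_p(\rho)$, and those of $S(r),D(r,v),D(r,z)$ are uniformly $O_p(\delta)$;*

*(b) $\|\langle C_e,\widehat X\rangle\|_{\mathrm{MAX}}\lesssim_p\rho$;*

*(c) every sparse $b$ satisfies $\|b\|_1\lesssim_p s^{1/2}\min(\|\widehat Xb\|_n,\|Xb\|_n)$. In particular, $\|\lambda\|_1+\|\Gamma\|_1+\|\eta^\intercal\|_1\lesssim s^{1/2}$.*

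*Proof.* (a) The first claim is Assumption A.4, because $S(a)=\bar a+\gamma_0D(a,m)$ for mean-zero $a$. The second follows from (1) by linearity. Indeed, $\beta_g=C_z\Sigma_z^{-1}$ has bounded entries, so $\|(\beta_g:\beta_h)\|_\infty\lesssim s$.

(b) By (A.1),

$$\langle C_e,\widehat C_h-C_h\rangle=\langle C_e,\beta_g\rangle D(z,h)+\langle C_e,B\rangle D(h,h)+n^{-1}C_e^\intercal D(u,h).$$

The three matrices multiplying $D$ have bounded $\|\cdot\|_\infty$ norm, since $sn^{-1/2}\le\delta$. Apply Assumption A.4, and add $\langle C_e,X\rangle$.

(c) By Cauchy–Schwarz, Assumption A.3, and part (a),

$$\|b\|_1\lesssim_p s^{1/2}\|\widehat Xb\|_n\le s^{1/2}\|Xb\|_n+O_p(s^{1/2}\delta)\|b\|_1.$$

The last term can be absorbed on the left. For the final claim, note that $C_h\lambda_h=-\gamma_0C_m-C_g\lambda_g$, $X\Gamma=C_g-C_e$, and $C_h\eta^\intercal=C_g-C_z$ all have bounded entries. □

**Lemma 2.** *Under the conditions of Theorem 1, there are an admissible $\widetilde\theta$ and a matrix $\widetilde\Gamma$ with admissible columns such that*

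$$\widehat C_g=C_e+\widehat X\widetilde\Gamma+O_p(\delta),\qquad \bar r=C_e\lambda_g+\widehat X\widetilde\theta+O_p(\delta).$$

*Proof given (R).* Put $q_t=g_t-\chi h_t$. By (2),

$$\widehat C_g=C_e+\widehat X\Gamma+D(r,q).\tag{A.6}$$

By (R) and Lemma 1(c), $D(r,q)=O_p(\delta)$. With (A.2) and Lemma 1(a), it follows that

$$\widehat C_g=C_e+\widehat X\Gamma+O_p(\delta),\qquad \bar r=C_e\lambda_g+\widehat X(\theta+\Gamma\lambda_g)+O_p(\delta).\tag{A.7}$$

Assumption A.2(ii) lets us replace $\Gamma$ and $\theta+\Gamma\lambda_g$ by their refits, at a cost of $O_p(\delta)$. □

### A.5 Dispensing with (R)

We now prove Lemma 2 without (R) and without Assumption A.2.

*Proof.* (i) *The remaining assumptions force $p\lesssim s$.* Decreasing $l_n$ if necessary, assume $l_ns\delta^2\to0$. Let $k=\min(p,\lfloor l_ns\rfloor)$, let $\check h_t$ hold the first $k$ controls, and let $A=C_{\check h}$. By Lemma 1(a), $\|\widehat C_{\check h}-A\|_n\lesssim_p k^{1/2}\delta\to0$. So by Assumption A.3, the nonrandom matrix $A$ eventually has a left inverse $A^+$ with $\|A^+\|\lesssim n^{-1/2}$.

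Put $\beta=(\beta_g:\beta_h)$. Then $A=\mathrm E(\beta v_t\check h_t^\intercal)$ and $\mathrm E\|\check h_t\|^2\lesssim k$. Also,

$$\mathrm E\|\beta v_t\|^2=\mathrm{Tr}(\beta C_v^\intercal)\le n\|\beta\|_\infty\|C_v\|_{\mathrm{MAX}}\lesssim ns.$$

Cauchy–Schwarz gives

$$k=\mathrm{Tr}(A^+A)=\mathrm E(\check h_t^\intercal A^+\beta v_t)\lesssim (ks)^{1/2}.$$

Thus $k\lesssim s$. As $l_n\to\infty$, eventually $k=p$. Consequently every vector in $\mathbb R^{p+1}$ is sparse, and Assumption A.2(i) holds automatically. Moreover, $C_h=B\Sigma_h$ has full column rank, so $B=C_h\Sigma_h^{-1}$.

(ii) *The error in (A.6) can be absorbed into $\Gamma$.* By (A.1), Assumption A.4, and Lemma 1(c),

$$D(r,q)=BD(h,q)+O_p(\delta)=XF+O_p(\delta),\qquad F=\begin{pmatrix}0\\ \Sigma_h^{-1}D(h,q)\end{pmatrix}.$$

Lemma 1(a) and (c) give $D(r,q)=O_p(s^{1/2}\delta)$, so also $XF=O_p(s^{1/2}\delta)$. Lemma 1(c) then gives $\|F\|_1\lesssim_p s\delta\to0$, whence $XF=\widehat XF+O_p(\delta)$. Therefore (A.7) holds with $\Gamma+F$ in place of $\Gamma$.

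(iii) *The LASSO solutions will do.* By (ii), each response in (3) has the form $y_j=C_e\omega_j+\widehat Xb^*+\zeta$ for some $b^*$, with $\|\omega_j\|\lesssim1$ and $\|\zeta\|_n\lesssim_p\delta$. Let $\widetilde b$ solve (3); it is admissible. Its first-order conditions give

$$\|\langle\widehat X,y_j-\widehat X\widetilde b\rangle\|_{\mathrm{MAX}}\le\tau_j/(2n)\lesssim_p\rho.$$

Put $x=\widehat X(b^*-\widetilde b)=(y_j-\widehat X\widetilde b)-C_e\omega_j-\zeta$. Taking the inner product with $x$ and using Lemma 1(b) and (c), we obtain

$$\|x\|_n^2\lesssim_p\rho\|b^*-\widetilde b\|_1+\delta\|x\|_n\lesssim_p\delta\|x\|_n.$$

Hence $y_j=C_e\omega_j+\widehat X\widetilde b+O_p(\delta)$ for $j=0,\dots,d$, which is Lemma 2. □

**Remark.** Part (i) shows that the assumptions of FGX, as printed, exclude $p/s\to\infty$. The proof given (R) does not rely on this restriction. It uses Assumption A.3 only for vectors supported on the intercept, $\widehat I$, and the supports of $\lambda_h$, $\chi$, and $\eta$. It therefore remains valid when the eigenvalue bound is imposed on those columns alone.
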